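\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\cQ{\mathcal{Q}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\MSE{{\rm MSE}}
\def\DOF{{\rm DOF}}
\def\prox{{\rm prox}}
\def\dist{{\rm dist}}
\def\Rv{R_{\rm var}}
\def\Rr{R_{\rm rec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~}

\title{Recurrence versus Regularization:\\ Sharp Worst-Case Risk Analysis of Unrolled Seminorm Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent unrolled network can denoise by applying one shared unit many times, with no data-consistency step. Depth then plays the role of a regularization parameter. This paper determines what that substitution costs under white Gaussian noise in $\RR^n$. Let the unit be the proximal map of an \textit{arbitrary} seminorm. We compare the network with the variational denoiser for the same seminorm in worst-case mean-squared error over a ball of the seminorm, requiring both to tolerate a factor two in their tuning parameter. The ratio of the two risks always lies between a universal constant and $O(\log^2 n)$, and an explicit norm attains the order $\log^2 n$. The proof rests on a finite-depth risk bound for every odd nonexpansive unit. This bound also covers residual units with clipped activations, with no incoherence condition on the weights. Counterexamples show that the comparison can fail by a factor of order $n$ at an individual signal, and that the risk bound can fail by the same factor for ReLU units, which need not be odd.
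\end{abstract}

\section{Introduction}

Unrolled networks restore an image by running a fixed number of steps of an iterative algorithm whose proximal map is learned~\cite{gregor,npgd}. Sharing that map across steps keeps the model small, which matters when clean images are scarce. One would like to know the risk of the resulting network at the depth where it is used.

Mardani et al.~\cite{source} posed this question for the recurrent network that feeds a noisy image through one residual unit $T$ times. They approximated its degrees of freedom (DOF) by a weighted path sparsity. The approximation needs incoherent weights, its error bound is exponential in $T$, and it does not bound the risk. For the variational denoiser, which minimizes a data term plus a convex penalty, a general risk theory is available~\cite{bhaskar,oymak,chatterjee}. It is therefore natural to ask whether repeating a proximal map denoises as well as solving the variational problem.

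In continuous time this is the classical comparison of nonlinear diffusion with regularization~\cite{scherzer}. The two coincide for total variation in one dimension~\cite{steidl}, and for seminorms satisfying special geometric conditions~\cite{burger,bungert}. In general they differ, and the iterates do not converge to the variational solution. Statistical comparisons exist for a different iteration, which descends the \textit{data term}: see~\cite{ali} for ridge regression and~\cite{molinari,wegel} for convex regularizers. The recurrent network starts at the data and descends the \textit{penalty}. We know of no risk comparison for it that holds for all seminorms.

\head{Contributions.}The difficulty is that after one nonlinear layer the remaining noise is neither white nor Gaussian, and it may have moved into directions that the unit hardly penalizes. However, the response of an odd nonexpansive network to white noise is dominated by that noise in convex order, at every depth. The shared unit therefore keeps removing a fixed fraction of the excess energy. A deterministic estimate then separates the signal from the noise response. The results are as follows.

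\begin{itemize}
\item A finite-depth risk bound for every odd nonexpansive unit (Theorem 1). For proximal units its noise term is controlled by the DOF of the variational denoiser.
\item For every seminorm, equivalence of recurrence and variational regularization up to a factor $O(\log^2 n)$, in worst-case risk over a seminorm ball and with tuning up to a factor two (Theorem 2). This is the main result, and the factor is sharp (Theorem 4).
\item An explicit risk bound for clipped residual units with arbitrary weights of spectral norm at most one (Theorem 3).
\item Examples showing that neither the worst case over the ball nor oddness can be dropped (Propositions 2 and 3).
\end{itemize}

The convex domination lemma is known. It is a form of the Maurey--Pisier inequality~\cite{pisier}, and we prove it by the martingale argument used, for instance, in~\cite{eldan}. Symmetry is also a classical hypothesis for the strong convergence of convex gradient flows~\cite{bruck}, which can fail without it~\cite{baillon}. Here it is used to obtain a rate.

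Section 2 states the problem and Section 3 gives the risk bounds. Section 4 examines their limits, Section 5 concludes, and the proofs are in the Appendix.

\medskip\noindent\textit{Notations.}~$\|\cdot\|$ is the Euclidean or spectral norm, $(\cdot)^\dagger$ the pseudo inverse, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive universal constants. A map is nonexpansive if it is $1$-Lipschitz, and odd if $\cP(-z)=-\cP(z)$.

\section{Preliminaries and Problem Statement}

We observe
\begin{equation}
y=x+v,\qquad v\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $x\in\RR^n$ is fixed and unknown. For a Lipschitz denoiser $h$ put
\[
\MSE(h;x)=\EE\|h(y)-x\|^2,\qquad
\DOF(h;x)=\EE[\nabla\cdot h(y)]=\sigma^{-2}\,\EE\ip{v}{h(y)-x}.
\]
The last equality is Stein's formula~\cite{stein}. The weights of $h$ are fixed; they may have been trained on independent data.

\subsection{Recurrent and variational denoisers}

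Given a unit $\cP:\RR^n\to\RR^n$, the neural proximal iteration for denoising is
\begin{equation}
x^0=y,\qquad x^{t+1}=\cP\big(\alpha_ty+(1-\alpha_t)x^t\big). \label{eq:iter}
\end{equation}
As in the analysis of~\cite{source}, the \textit{recurrent network} has $\alpha_t=0$. Its output is $h_T(y)$, where $h_T=\cP\circ\cdots\circ\cP$ has $T$ factors.

For a closed proper convex function $f$, the \textit{variational denoiser} is
\[
\cR_\lambda(y)=\prox_{\lambda f}(y)=\arg\min_z\ \tfrac12\|y-z\|^2+\lambda f(z).
\]
If $\cP=\prox_f$ and $\lambda\ge1$, this is the infinite-depth limit of \eqref{eq:iter} with $\alpha_t=1/\lambda$. We use standard facts on proximal maps from~\cite{bauschke}.

\subsection{Modeling the unit}

The theory applies to odd nonexpansive units. One family consists of the maps $\prox_f$ with $f$ even. It includes all seminorms, such as total variation of any order, $\|Wz\|_1$ for any $W$, overlapping group norms, and atomic norms.

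A second family consists of cascades of $K$ symmetric residual units~\cite{source,meunier},
\begin{equation}
\cP=\cP_K\circ\cdots\circ\cP_1,\qquad \cP_k(z)=z-W_k^\top c_\tau(W_kz),\qquad \|W_k\|\le1, \label{eq:ru}
\end{equation}
where $c_\tau$ clips each entry to $[-\tau,\tau]$. When $W_k^\top W_k=I$, the unit $\cP_k$ is soft thresholding in a tight frame. The ReLU activation of~\cite{source} is not odd, and it is treated in Section 4.3.

\section{Risk Analysis}

\subsection{General units}

The following lemma compares the noise at any depth with the input noise.

\head{Lemma 1.}\textit{If $F:\RR^n\to\RR^n$ is odd and nonexpansive, then $\EE\Psi(F(v))\le\EE\Psi(v)$ for every convex $\Psi:\RR^n\to\RR$.}

\medskip
Two quantities computed from a \textit{single} unit control the whole network. Let $\Delta(z)=\|z\|^2-\|\cP(z)\|^2$ be the energy that the unit removes from $z$. Define
\begin{align}
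D_\lambda&=\inf\big\{\EE\Psi(v):\ \Psi\text{ convex},\ \Psi(z)\ge\|z\|^2-\lambda\Delta(z)\text{ for all }z\big\},\\
B(x)&=\sup_{a,b}\big\{\|\cP(a)-\cP(b)-x\|^2-\|a-b-x\|^2\big\}.
\end{align}
The ratio $D_\lambda/\sigma^2$ acts as a count of slowly damped directions. For a symmetric linear unit with eigenvalues $p_i\in[-1,1]$, it is at most the number of $i$ with $1-p_i^2<1/\lambda$. The quantity $B(x)$, which resembles a Fitzpatrick function~\cite{fitzpatrick}, measures how much one unit can distort $x$ when $x$ is added to an arbitrary background.

\head{Theorem 1.}\textit{Let $\cP$ be odd and nonexpansive. For every $\lambda\ge1$, $T\ge1$ and $x\in\RR^n$,}
\begin{align}
\EE\|h_T(v)\|^2&\le D_\lambda+n\sigma^2e^{-T/\lambda}, \label{eq:noise}\\
\sqrt{\MSE(h_T;x)}&\le\sqrt{D_\lambda+n\sigma^2e^{-T/\lambda}}+\sqrt{TB(x)}. \label{eq:risk}
\end{align}

\subsection{Proximal units}

For a proximal unit, the variational denoiser supplies a convex majorant, namely
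\[
\Psi_\lambda(z)=\max_a\ \big\{2\ip za-\|a\|^2-2\lambda f(a)\big\}.
\]

\head{Lemma 2.}\textit{Let $\cP=\prox_f$ with $f$ closed, convex and even, and $f(0)=0$. For $\lambda\ge1$,
\[
D_\lambda\le\EE\Psi_\lambda(v)\le2\sigma^2\,\DOF(\cR_\lambda;0).
\]
If $f$ is a seminorm, then $\EE\Psi_\lambda(v)=\MSE(\cR_\lambda;0)$ and $B(x)\le4f(x)$.}

\medskip
Thus, for any seminorm, $\lceil\lambda\log n\rceil$ layers leave no more energy from pure noise than $\cR_\lambda$ does, up to an additive $\sigma^2$. The bound also holds for learned step sizes.

\head{Proposition 1.}\textit{Let $f$ and $\lambda$ be as in the first part of Lemma 2. For any fixed step sizes $\alpha_t\in[0,1/\lambda]$, the iteration \eqref{eq:iter} satisfies}
\[
\sqrt{\EE\|x^T-x\|^2}\le\sqrt{\EE\Psi_\lambda(v)+n\sigma^2e^{-T/(1+\lambda)}}+\sqrt{TB(x)}.
\]

\subsubsection{Equivalence with variational denoising}

We now compare the actual risks of the two methods. Fix a seminorm $f$ and a radius $r>0$, let $\cP=\prox_f$, and write $R(h)=\sup_{f(x)\le r}\MSE(h;x)$. Define
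\[
\Rv=\inf_{\lambda\ge1}\max\{R(\cR_\lambda),R(\cR_{2\lambda})\},\qquad
\Rr=\inf_{T\ge1}\max\{R(h_T),R(h_{2T})\}.
\]
Each method is tuned as well as possible, subject to tolerating a doubling of its parameter.

\head{Theorem 2.}\textit{For every $n$, every seminorm $f$ on $\RR^n$, and all $r,\sigma>0$,
\[
c\,\Rv\ \le\ \Rr\ \le\ C\,\Rv\,\log^2\Big(e+\frac{n\sigma^2}{\max\{\Rv,\sigma^2\}}\Big)\ \le\ C\,\Rv\log^2(e+n).
\]
Moreover, if $\lambda\ge1$ and both $R(\cR_\lambda)$ and $R(\cR_{2\lambda})$ are at most $R_0$, then the depth $T=2\lceil\lambda\log(e+n\sigma^2/R_0)\rceil$ gives $R(h_T)\le CR_0\log^2(e+n\sigma^2/R_0)$.}

\medskip
The logarithm is essentially the denoising gain in decibels. Whenever that gain is bounded, the two methods agree up to a constant in every dimension. Replacing $(f,r)$ by $(\eta f,\eta r)$ leaves the signal class unchanged, and the constants do not depend on $\eta$. Letting $\eta\to0$, the exponential formula~\cite{brezis} and Fatou's lemma carry the last bound over to the gradient flow $\dot z\in-\partial f(z)$, $z(0)=y$.

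\subsubsection{Degrees of freedom, rates and extinction}

The same estimates control the DOF of the network, give explicit rates, and determine up to a logarithm how long noise survives.

\head{Corollary 1.}\textit{Let $\cP=\prox_f$ for a seminorm $f$.}

\textit{(a) For $\lambda\ge1$, every even $T\ge2\lambda\log(en)$, and every $x$,}
\[
\MSE(h_T;x)+\sigma^2|\DOF(h_T;x)|\le C\big\{\sigma^2\,\DOF(\cR_\lambda;0)+\sigma^2+Tf(x)\big\}.
\]

\textit{(b) Suppose $\rho^2\ge\max\{r,\sigma^2\log(en)\}$ and $\EE\sup\{\ip vz:f(z)\le r,\|z\|\le\rho\}\le\rho^2$. Then $R(h_T)\le C\rho^2\log(en)$ for $T=\lceil3\rho^2r^{-1}\log(en)\rceil$.}

\textit{(c) Suppose $f$ is a norm with dual norm $f^\circ$, and let $w=\EE f^\circ(v)$. The first depth $T_{\rm ext}$ at which $h_T(v)=0$ satisfies}
\[
w\le\EE T_{\rm ext}\le C(1+w)\log(en).
\]

Part (b) is the local Gaussian width rate of constrained least squares~\cite{chatterjee}, up to one logarithm. Its condition $r\le\rho^2$ can always be met by the rescaling above. For (c), the standard extinction bound uses the Poincar\'e constant $\varrho=\max\{\|z\|:f(z)\le1\}$ and is of order $\varrho\sigma\sqrt n$; see~\cite{bungert}. The width $w$ can be smaller than that by a factor of order $\sqrt n$.

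\subsection{Residual units}

For the architecture \eqref{eq:ru}, let $W\in\RR^{\ell\times n}$ stack $W_1,\ldots,W_K$. Choose any set $\cS$ of rows, to be thought of as the neurons that the clean signal activates. Let $\bar W$ be $W$ with these rows set to zero, and let $\gamma$ be the largest column norm of $\bar W^\dagger$.

\head{Theorem 3.}\textit{Let $\mu=\max\{1,\ \|\bar W^\dagger\|^2,\ 2\sigma\gamma\tau^{-1}\sqrt{\log(3n\ell)}\}$. For every $T\ge K^2\mu\log(en)$ and every $x$, the recurrent network with unit \eqref{eq:ru} satisfies}
\[
\sqrt{\MSE(h_T;x)}\le\sigma\sqrt{n-{\rm rank}(\bar W)+2}+2\sqrt{T\tau\|\bar Wx\|_1}+T\tau\sqrt{K|\cS|}.
\]

The first term is a finite-depth counterpart of the dimension count in Lemma 3 of~\cite{source}. For small $\tau$ and the least admissible depth, $T\tau$ is at most $CK^2\sigma\gamma\log^{3/2}(3n\ell)$. The bound then has the form of the oracle inequalities for analysis-$\ell_1$ estimators~\cite{hutter,ortelli}, with additional factors in $K$ and $\log n$. The rows of $W$ may be redundant and highly correlated, as convolutional filters are.

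\section{Limits of the Comparison}

This section answers three questions by explicit constructions, with $\sigma=1$.

\medskip
\noindent\textit{Q1.~Is the factor $\log^2n$ in Theorem 2 necessary?}

\noindent\textit{Q2.~Does the comparison hold at each signal separately?}

\noindent\textit{Q3.~Does Theorem 1 hold for ReLU units?}

\subsection{The logarithmic loss}

A norm can force the network to remove about $\log n$ groups of noise coordinates one after another, while the variational denoiser removes them together. The bias in another coordinate grows linearly during this time.

\head{Theorem 4.}\textit{For every $n\ge17$ there are a norm $f$ on $\RR^n$ and a radius $r$ such that
\[
\Rv\le74,\qquad\inf_{T\ge0}R(h_T)\ge c\log^2n.
\]
For the same norm, $w\le C$ and $\EE T_{\rm ext}\ge c\log n$.}

\medskip
The dependence on $n$ in Theorem 2 and in Corollary 1(c) is therefore optimal.

\subsection{Individual signals}

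A seminorm need not be symmetric about a nonzero signal. The network can then turn noise into bias.

\head{Proposition 2.}\textit{For all large $n$ there are a seminorm $f$, a signal $x$ and $\lambda\ge1$ such that $\MSE(\cR_\lambda;x)$ and $\MSE(\cR_{2\lambda};x)$ are at most $7$, while $\MSE(h_T;x)\ge cn$ for every $T$.}

\subsection{ReLU units}

For the unit analyzed in~\cite{source}, the same effect occurs already at the zero signal.

\head{Proposition 3.}\textit{For every $n\ge2$ there is a matrix $W$ with $\|W\|\le1$ such that $\cP(z)=z-W^\top(Wz)_+$ is a proximal map, $\MSE(\cR_\lambda;0)\to1/2$ as $\lambda\to\infty$, and $\lim_{\lambda\to\infty}D_\lambda\le1/2$. Nevertheless $\MSE(h_T;0)\ge n/(32\pi)$ for every $T$.}

\section{Conclusions}

For every seminorm, repeating the proximal map denoises white Gaussian noise as well as variational regularization, up to a sharp factor of order $\log^2n$. This statement concerns the worst case over a seminorm ball, with both methods tolerating a factor two in their tuning. The underlying risk bound needs only an odd nonexpansive unit, and it can fail for the symmetric ReLU unit.

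Several questions remain. We have not compared the methods under exact tuning, or treated general sensing matrices and the cost of learning the unit. The norm in Theorem 4 is not given in the form $\|Wz\|_1$, and the exact loss for that subclass is left open.

\section{Appendix}

Throughout, $x^t$ denotes the iterates for the input $x+v$ and $u^t$ those for the input $v$. We write $V_t=\EE\|u^t\|^2$ and $e^t=x^t-u^t-x$, so that $e^0=0$.

\subsection{Proof of Lemma 1}

By scaling take $\sigma=1$. Let $\omega,\omega'$ be independent standard Brownian motions in $\RR^n$. For $s<1$ the map $F_s(z)=\EE F(z+\sqrt{1-s}\,v)$ is smooth and nonexpansive, and it solves the backward heat equation. Oddness gives $F_0(0)=0$. By It\^o's formula,
\[
F(\omega_1)=\int_0^1\Gamma_s\,d\omega_s,\qquad\Gamma_s=\nabla F_s(\omega_s),\qquad\|\Gamma_s\|\le1.
\]
Put $Z=\int_0^1(I-\Gamma_s\Gamma_s^\top)^{1/2}d\omega'_s$. The sum of the two integrals up to time $s$ has quadratic covariation $sI$. By L\'evy's characterization, $F(\omega_1)+Z$ is standard Gaussian. Since $\EE[Z\mid\omega]=0$, conditional Jensen gives $\EE\Psi(F(\omega_1))\le\EE\Psi(F(\omega_1)+Z)=\EE\Psi(v)$. \hfill$\square$

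\subsection{Proof of Theorem 1}

Let $\Psi$ be admissible in the definition of $D_\lambda$, and note that $\EE\Psi(v)\ge\Psi(0)\ge0$. Each $h_t$ is odd and nonexpansive, so Lemma 1 gives
\[
V_t-\lambda(V_t-V_{t+1})=\EE\big[\|u^t\|^2-\lambda\Delta(u^t)\big]\le\EE\Psi(u^t)\le\EE\Psi(v).
\]
Hence $V_{t+1}\le(1-1/\lambda)V_t+\EE\Psi(v)/\lambda$. Iterating from $V_0=n\sigma^2$ and taking the infimum over $\Psi$ proves \eqref{eq:noise}.

The definition of $B$ with $a=x^t$ and $b=u^t$ gives $\|e^{t+1}\|^2\le\|e^t\|^2+B(x)$. Thus, for every $v$,
\begin{equation}
\|e^T\|^2\le TB(x). \label{eq:super}
\end{equation}
Since $x^T-x=u^T+e^T$, Minkowski's inequality proves \eqref{eq:risk}. \hfill$\square$

\subsection{Proof of Lemma 2}

Here $f\ge0$, and $\cP$ is odd and nonexpansive. Since $z-\cP(z)\in\partial f(\cP(z))$ and $f(0)=0$,
\begin{equation}
\Delta(z)=\|z-\cP(z)\|^2+2\ip{z-\cP(z)}{\cP(z)}\ge\|z-\cP(z)\|^2+2f(\cP(z)). \label{eq:diss}
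\end{equation}
The function $\Psi_\lambda$ is a maximum of affine functions, so it is convex. Choosing $a=\cP(z)$ and using $\lambda\ge1$,
\[
\Psi_\lambda(z)\ge\|z\|^2-\|z-\cP(z)\|^2-2\lambda f(\cP(z))\ge\|z\|^2-\lambda\Delta(z).
\]
The maximum is attained at $a=\cR_\lambda(z)$, so $\Psi_\lambda(z)\le2\ip z{\cR_\lambda(z)}$. Stein's formula proves the first claim.

For a seminorm, the maximizer satisfies $\lambda f(a)=\ip{z-a}a$, and so $\Psi_\lambda(z)=\|\cR_\lambda(z)\|^2$. Next let $p=a-\cP(a)$ and $q=b-\cP(b)$ for arbitrary $a,b$. These are subgradients at $\cP(a)$ and $\cP(b)$, and both lie in $\partial f(0)$. By monotonicity of $\partial f$, the expression defining $B(x)$ is
\[
-2\ip{p-q}{\cP(a)-\cP(b)-x}-\|p-q\|^2\le2\ip{p-q}x\le4f(x).\qquad\square
\]

\subsection{Proof of Proposition 1}

Write $u=u^t$, $u'=u^{t+1}$, $\alpha=\alpha_t$ and $D=\EE\Psi_\lambda(v)$. We have $\alpha v+(1-\alpha)u-u'\in\partial f(u')$. Therefore
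\begin{align*}
2\|u'\|^2+2f(u')&\le2(1-\alpha)\ip u{u'}+2\alpha\ip v{u'}\\
&\le(1-\alpha)(\|u\|^2+\|u'\|^2)+\alpha\big(\Psi_\lambda(v)+\|u'\|^2+2\lambda f(u')\big).
\end{align*}
Thus $V_{t+1}+2(1-\alpha\lambda)\EE f(u')\le(1-\alpha)V_t+\alpha D$. Also $2\lambda f(u')\ge\|u'\|^2-\Psi_\lambda(u')$. The map $v\mapsto u'$ is odd and nonexpansive, so Lemma 1 gives $2\lambda\EE f(u')\ge V_{t+1}-D$. Since $\alpha\lambda\le1$,
\[
(V_{t+1}-D)_+\le\frac{1-\alpha}{1-\alpha+1/\lambda}(V_t-D)_+\le e^{-1/(1+\lambda)}(V_t-D)_+.
\]
Finally $\|e^{t+1}\|^2\le(1-\alpha)^2\|e^t\|^2+B(x)$, so \eqref{eq:super} still holds. Minkowski's inequality finishes the proof. \hfill$\square$

\subsection{Proof of Theorem 2}

\textit{Step 1: geometry.} Let $\cC=\partial f(0)$. This is a compact symmetric convex set with support function $f$. For every $a$,
\begin{equation}
a-h_t(a)\in t\cC,\qquad a-\cR_\mu(a)\in\mu\cC,\qquad\|\cR_\mu(a)\|=\dist(a,\mu\cC). \label{eq:dual}
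\end{equation}
Define
\[
\beta(s)=\sup\{\|z\|:\ z\in s\cC,\ f(z)\le r\}.
\]
The function $\beta$ is nondecreasing, and $\beta(ks)\le k\beta(s)$ for $k\ge1$. For any vector $z$ and any $N\ge0$,
\begin{equation}
z\in2s\cC,\quad f(z)\le6r+N/s\qquad\Longrightarrow\qquad\|z\|^2\le144\beta(s)^2+4N. \label{eq:geom}
\end{equation}
Indeed, if $N/s\le6r$, then $z/12$ is admissible for $\beta(s)$. Otherwise $\|z\|^2\le2sf(z)\le4N$.

\medskip\noindent\textit{Step 2: the error at an even depth $t=2m$.} The proximal map satisfies $f(\cP(a))\le f(a)$ and $\|\cP(a)-z\|^2\le\|a-z\|^2-2(f(\cP(a))-f(z))$. Summing gives the usual bound~\cite{guler}
\[
f(h_m(a))\le f(z)+\|a-z\|^2/(2m).
\]
By \eqref{eq:super} and Lemma 2, $\|x^m-x\|^2\le2\|u^m\|^2+8mf(x)$. Taking $(a,z)=(x^m,x)$ and then $(a,z)=(u^m,0)$ yields
\begin{equation}
f(x^t)\le5f(x)+\|u^m\|^2/m,\qquad f(u^t)\le\|u^m\|^2/(2m). \label{eq:fvals}
\end{equation}
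If $f(x)\le r$, then $f(e^t)\le6r+3\|u^m\|^2/t$. By \eqref{eq:dual}, $e^t\in2t\cC$. Now \eqref{eq:geom} and $\|u^t\|\le\|u^m\|$ give
\begin{equation}
R(h_{2m})\le288\,\beta(2m)^2+26\,V_m. \label{eq:even}
\end{equation}

\noindent\textit{Step 3: the upper bound.} Suppose $R(\cR_\lambda),R(\cR_{2\lambda})\le R_0$. Let $z\in\lambda\cC$ with $f(z)\le r$. By \eqref{eq:dual},
\[
\|\cR_{2\lambda}(z+v)\|=\dist(z+v,2\lambda\cC)\le\dist(v,\lambda\cC)=\|\cR_\lambda(v)\|.
\]
Hence $\|z\|\le\MSE(\cR_{2\lambda};z)^{1/2}+\MSE(\cR_\lambda;0)^{1/2}$, which shows that $\beta(\lambda)\le2\sqrt{R_0}$.

Put $\Lambda=\log(e+n\sigma^2/R_0)$ and $m=\lceil\lambda\Lambda\rceil\le2\lambda\Lambda$. Theorem 1 and Lemma 2 give $V_{2m}\le V_m\le2R_0$. Also $\beta(4m)\le8\Lambda\beta(\lambda)\le16\Lambda\sqrt{R_0}$. By \eqref{eq:even}, both $R(h_{2m})$ and $R(h_{4m})$ are at most $C\Lambda^2R_0$. This proves the last assertion of the theorem. Letting $R_0\downarrow\Rv$ proves the upper bound when $\Rv\ge\sigma^2/7$.

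Suppose now that $\Rv<\sigma^2/7$. If $f(x)\le r$ and $\|x\|\le\sigma$, every test between $x$ and $-x$ errs under one of them with probability at least $\PP(\mathcal N(0,1)>1)>1/7$. Hence $\Rv\ge\|x\|^2/7$. The ball $\{f\le r\}$ therefore has no point of norm $\sigma$, and its Euclidean radius is at most $\sqrt{7\Rv}$. In particular $f$ is a norm. For any norm, $\cC$ contains the Euclidean ball of radius $1/\varrho$, where $\varrho=\max\{\|z\|:f(z)\le1\}$, so that
\begin{equation}
\|\cP(a)\|=\dist(a,\cC)\le(\|a\|-1/\varrho)_+. \label{eq:shrink}
\end{equation}
Thus $h_T(x+v)\to0$ in mean square, uniformly over the ball, and $\Rr\le7\Rv$.

\medskip\noindent\textit{Step 4: the lower bound.} Suppose $R(h_T),R(h_{2T})\le R_0$. Take a signal $z\in T\cC$ with $f(z)\le r$. By \eqref{eq:diss} and the monotonicity of $f(x^t)$,
\[
\|x^T\|^2-\|x^{2T}\|^2\ge2Tf(x^{2T})\ge2\ip z{x^{2T}}.
\]
With $x^T=z+a$ and $x^{2T}=z+b$, this implies $2\|z\|^2\le\|a\|^2+2\ip z{a-2b}$. Taking expectations, $2\|z\|^2\le R_0+6\|z\|\sqrt{R_0}$. Hence $\beta(T)\le4\sqrt{R_0}$.

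Let $d=\dist(v,T\cC)$. By \eqref{eq:dual}, $d\le\|u^T\|$, so $\EE d^2\le R_0$. Fix $\mu\in\{2T,4T\}$ and $x$ with $f(x)\le r$. Put $\hat x=\cR_\mu(x+v)$ and $\delta=\hat x-x$. Since $v-\delta\in\mu\,\partial f(\hat x)$,
\[
\mu f(\hat x)-\mu f(x)\le\ip{v-\delta}\delta\le Tf(\delta)+d\|\delta\|-\|\delta\|^2\le\frac\mu2\big(f(\hat x)+f(x)\big)+\frac{d^2}4.
\]
So $f(\hat x)\le3f(x)+d^2/(2\mu)$. The case $x=0$ gives $f(\cR_\mu(v))\le d^2/(2\mu)$. The vector $\delta-\cR_\mu(v)$ therefore has seminorm at most $4r+d^2/\mu$, and by \eqref{eq:dual} it lies in $2\mu\cC$. From \eqref{eq:geom} and $\|\cR_\mu(v)\|\le d$,
\[
\|\delta\|^2\le288\,\beta(4T)^2+10\,d^2.
\]
Taking expectations gives $\Rv\le CR_0$. Let $R_0\downarrow\Rr$. \hfill$\square$

\subsection{Proof of Corollary 1}

(a) Put $D=\EE\|\cR_\lambda(v)\|^2\le2\sigma^2\DOF(\cR_\lambda;0)$ and $T=2m$. Theorem 1 and Lemma 2 give $V_m\le D+\sigma^2$ and $\MSE(h_T;x)\le2(D+\sigma^2)+8Tf(x)$. Let $\delta=x^T-x$. By \eqref{eq:dual}, \eqref{eq:fvals} and $m\ge\lambda$,
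\[
|\ip v\delta|\le\|\cR_\lambda(v)\|\,\|\delta\|+\lambda f(\delta)\le\tfrac12\|\cR_\lambda(v)\|^2+\tfrac12\|\delta\|^2+6\lambda f(x)+\|u^m\|^2.
\]
Taking expectations bounds the DOF.

(b) Let $Z$ be the supremum in the statement and $\lambda=3\rho^2/r$. For all $z$ we have $\ip vz\le Z(f(z)/r+\|z\|/\rho)$. On the event $Z\le3\rho^2$,
\[
\dist(v,\lambda\cC)=\sup_{\|z\|\le1}\{\ip vz-\lambda f(z)\}\le3\rho.
\]
Since $Z$ is $\rho$-Lipschitz in $v$, the complement has probability at most $e^{-2\rho^2/\sigma^2}\le(en)^{-2}$. Cauchy--Schwarz and $\EE\|v\|^4\le3n^2\sigma^4$ give $\MSE(\cR_\lambda;0)\le9\rho^2+\sigma^2$. Apply Theorem 1 and Lemma 2.

(c) By \eqref{eq:dual}, $T_{\rm ext}\ge f^\circ(v)$. For the upper bound, note that $f^\circ$ is $\varrho$-Lipschitz and $w\ge\sigma\varrho\sqrt{2/\pi}$. The Gaussian Poincar\'e inequality gives $\EE f^\circ(v)^2\le w^2+\sigma^2\varrho^2\le4w^2$. With $s_t=f^\circ(u^t)$, Lemma 1 then gives $\EE(1+s_t)^2\le(1+2w)^2$ for every $t$.

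If $u^t\ne0$, then \eqref{eq:diss} and $\|u^t\|^2\le s_tf(u^t)$ imply
\[
\|u^{t-1}\|^2\ge\|u^t\|^2(1+2/s_t)\ge\|u^t\|^2e^{1/(1+s_t)}.
\]
Let $T_1$ be the first $t$ with $\|u^t\|^2\le\|v\|^2/(en)$. On $\{T_1>T\}$ we have $\sum_{t=1}^T(1+s_t)^{-1}<\log(en)$. By Cauchy--Schwarz, $T^{-1}\sum_{t=1}^T(1+s_t)>T/\log(en)$ on this event. Markov's inequality gives $\PP(T_1>T)\le A^2/T^2$ with $A=(1+2w)\log(en)$, so $\EE T_1\le1+2A$. Finally \eqref{eq:shrink} gives $T_{\rm ext}\le T_1+1+\varrho\|v\|/\sqrt n$, and the last term has mean at most $\varrho\sigma\le2w$. \hfill$\square$

\subsection{Proof of Theorem 3}

Let $\bar\cP_k$, $\bar\cP$ and $\bar h_T$ be built from the blocks $\bar W_k$ of $\bar W$. These maps are odd. We bound $B$ and $D_\lambda$ for $\bar\cP$, and then restore the rows in $\cS$.

Given $a,b$, put $\delta=c_\tau(\bar W_ka)-c_\tau(\bar W_kb)$. Then $\ip\delta{\bar W_k(a-b)}\ge\|\delta\|^2$ and $\|\delta\|_\infty\le2\tau$. Hence
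\[
\|\bar\cP_k(a)-\bar\cP_k(b)-x\|^2-\|a-b-x\|^2\le2\ip\delta{\bar W_kx}-\|\delta\|^2\le4\tau\|\bar W_kx\|_1.
\]
The case $x=0$ shows that $\bar\cP_k$ is nonexpansive. Telescoping over $k$ gives $B(x)\le4\tau\|\bar Wx\|_1$.

Next let
\[
\phi_k(z)=\max_{\|q\|_\infty\le\tau}\big\{\ip q{\bar W_kz}-\tfrac12\|q\|^2\big\},\qquad\phi=\sum_k\phi_k.
\]
The maximizer is $q=c_\tau(\bar W_kz)$. Therefore
\[
\bar\cP_k=I-\nabla\phi_k,\qquad\|\nabla\phi_k\|^2\le2\phi_k,\qquad\|z\|^2-\|\bar\cP_k(z)\|^2\ge2\phi_k(z).
\]
In particular $\sqrt{2\phi_k}$ is $1$-Lipschitz. Put $z_0=z$, $z_k=\bar\cP_k(z_{k-1})$ and $s_k=\sqrt{2\phi_k(z_{k-1})}$. Then $\sum_ks_k^2\le\Delta(z)$ and $\|z_k-z_{k-1}\|\le s_k$. It follows that $\sqrt{2\phi_k(z)}\le\sum_{j\le k}s_j$, and so $2\phi(z)\le K^2\Delta(z)$.

Consider the closed convex set
\[
\cQ=\{a\in{\rm range}(\bar W^\top):\ \|(\bar W^\dagger)^\top a\|_\infty\le\mu\tau\}.
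\]
For $a\in\cQ$, use $q=(\bar W^\dagger)^\top a/\mu$ in the definition of $\phi$. Since $\mu\ge\|\bar W^\dagger\|^2$, this gives $2\mu\phi(z)\ge2\ip az-\|a\|^2$. With $\lambda=K^2\mu$ we obtain
\[
\|z\|^2-\lambda\Delta(z)\le\dist(z,\cQ)^2,
\]
and the right side is convex. The projection of $v$ onto ${\rm range}(\bar W^\top)$ lies in $\cQ$ unless $\|(\bar W^\dagger)^\top v\|_\infty>\mu\tau$. That event has probability at most $2\ell(3n\ell)^{-2}$. Cauchy--Schwarz and $\EE\|v\|^4\le3n^2\sigma^4$ give
\[
D_\lambda\le\sigma^2\big(n-{\rm rank}(\bar W)+1\big).
\]
Theorem 1 now bounds $\MSE(\bar h_T;x)^{1/2}$ by the first two terms of the claim.

Finally, if $\cS_k$ is the part of $\cS$ in layer $k$, then $\|\cP_k(a)-\bar\cP_k(a)\|\le\tau\sqrt{|\cS_k|}$ for all $a$. By nonexpansiveness, $\|h_T(y)-\bar h_T(y)\|\le T\tau\sum_k\sqrt{|\cS_k|}\le T\tau\sqrt{K|\cS|}$. \hfill$\square$

\subsection{Proof of Theorem 4}

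Let $L$ be the largest integer with $L^217^L\le n$, so that $L\ge c\log n$. Split $z\in\RR^n$ into a scalar $z_0$ and blocks $z'=(z_1,\ldots,z_L)$. For $k\ge2$ the block $z_k$ has dimension $n_k=8L^217^{L-k}$. The first block takes the remaining $n_1\ge8L^217^{L-1}$ coordinates. Put $a_k=\sqrt{n_k}\,\|z_k\|$ and
\[
F_k(z')=a_k+\frac12\sum_{j<k}a_j,\qquad f(z)=\frac18\Big(|z_0|+\max_kF_k(z')\Big),\qquad r=\frac L8.
\]
This is a norm, and its proximal maps act separately on $z_0$ and $z'$.

\medskip\noindent\textit{The variational denoiser.} Let $\mu\in\{32,64\}$. On $z_0$, the map $\cR_\mu$ is soft thresholding at level $\mu/8\le8$, whose risk is at most $1+64$. Write $\cR'_\mu$ for its action on $z'$. Since $F_L\ge\frac12\sum_ka_k$, the set $\mu\cC$ contains the product of $[-4,4]$ and the balls of radii $2\sqrt{n_k}$. By Gaussian concentration,
\[
\EE\|\cR'_\mu(v')\|^2\le\sum_k\EE(\|v_k\|-2\sqrt{n_k})_+^2\le\sum_k2e^{-n_k/2}\le1.
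\]
The same inclusion and estimate give $w\le C$. If $f(x)\le r$, then $\|x'\|\le2L/\sqrt{8L^2}<1$, so $\|\cR'_\mu(x'+v')-x'\|\le\|\cR'_\mu(v')\|+2$. Hence $\Rv\le65+9=74$.

\medskip\noindent\textit{The network.} Take $x_0=L$ and $x'=0$, so that $f(x)=r$. By Chebyshev's inequality, the event
\[
\tfrac12\sqrt{n_k}\le\|v_k\|\le2\sqrt{n_k}\quad\text{for all }k=1,\ldots,L
\]
has probability at least $1-\sum_k32/(9n_k)\ge1/2$. We work on this event.

Each step subtracts a subgradient of $f$ at the new iterate. Its $z'$ part is a convex combination of subgradients of those $F_j/8$ that attain the maximum there. This has two consequences. The norm of block $k$ never increases, and it falls by at most $\sqrt{n_k}/8$ per step. Also, block $k$ changes only if some $F_j$ with $j\ge k$ attains the maximum at the new iterate.

Let $t_k\ge1$ be the first $t$ at which block $k$ differs from $v_k$. It is finite by \eqref{eq:shrink}. For $k\ge2$, at time $t_k$ we have $F_j\ge F_{k-1}$ for some $j\ge k$. This gives
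\[
a_{k-1}\le2\sum_{i\ge k}a_i\le4\sum_{i\ge k}n_i\le n_{k-1}/4.
\]
By then the norm of block $k-1$ has fallen from at least $\sqrt{n_{k-1}}/2$ to at most $\sqrt{n_{k-1}}/4$. That takes at least two steps, so $t_k\ge t_{k-1}+1$. Hence $t_L\ge L$.

For $T<L$ the last block is therefore untouched on our event, and $\MSE(h_T;x)\ge n_L/8\ge L^2$. The evolution of $z'$ does not depend on $x_0$, so also $\EE T_{\rm ext}\ge L/2$. For $T\ge L$, the scalar output is $L+v_0$ soft thresholded at level $T/8$. It is at most $7L/8$ whenever $v_0\le0$, so $\MSE(h_T;x)\ge L^2/128$. \hfill$\square$

\subsection{Proof of Proposition 2}

Write points as $(a,s,z)\in\RR\times\RR\times\RR^{n-2}$. Let $\lambda=2\sqrt n$ and
\[
\varphi(s,z)=\|z\|+(\|z\|-s)_+,\qquad
f(a,s,z)=\max\{a/\lambda+\varphi(s,z),\ -a/\lambda+\varphi(-s,-z)\}.
\]
The function $f$ is sublinear and even, so it is a seminorm. Take $x=(A,0,0)$, where $A>0$ is chosen large below.

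For $p\in\partial f(x)$ we have $\cR_\mu(x+\mu p)=x$. Hence $\|\cR_\mu(x+v)-x\|\le\dist(v,\mu\,\partial f(x))$. The set $\partial f(x)$ contains $(1/\lambda,0,\xi)$ for all $\|\xi\|\le1$. For $\mu\in\{\lambda,2\lambda\}$ the risk is thus at most
\[
\EE(v_a-\mu/\lambda)^2+\EE v_s^2+\EE(\|v_z\|-2\sqrt n)_+^2\le5+1+1.
\]

For large $n$, with probability at least $1/2$ we have $|v_a|,|v_s|\le\sqrt n/16$ and $\sqrt n/2\le\|v_z\|\le2\sqrt n$. On this event the iterates $(s^t,z^t)$ of $\prox_\varphi$ from $(v_s,v_z)$ have norm at most $3\sqrt n$. If $A$ is large enough, the first branch of $f$ is strictly larger at each point $(A+v_a-t/\lambda,s^t,z^t)$ with $t\le2n$. By the optimality condition, these points are the iterates $x^t$.

Each step increases $s$ by some $\theta\in[0,1]$ and decreases $\|z\|$ by at most $1+\theta$. Moreover $\theta=1$ if $s<\|z\|$ at the new iterate. So $2s+\|z\|$ does not decrease before the first step that reaches $s\ge\|z\|$, and it drops by at most $1$ in that step. Afterwards $s$ does not decrease. For all $t\le2n$, it follows that
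\[
\max\{s^t,\|z^t\|\}\ge(2v_s+\|v_z\|-1)/3\ge c\sqrt n.
\]
For $t>2n$ and large $A$,
\[
\|x^t\|\le\|x^{2n}\|\le\big((A-\tfrac{15}{16}\sqrt n)^2+9n\big)^{1/2}\le A-\sqrt n/2.
\]
In both cases $\|x^t-x\|\ge c\sqrt n$. \hfill$\square$

\subsection{Proof of Proposition 3}

Let $d=n-1$ and write points as $(s,z)\in\RR\times\RR^d$. Let the $3d$ rows of $W$ compute
\[
\tfrac12(z_i-s/\sqrt d),\qquad\tfrac12z_i,\qquad-\tfrac12z_i,\qquad i=1,\ldots,d.
\]
Then $\|W\|^2\le(2+1+1)/4=1$. We have $\cP=I-\nabla\phi$, where $\phi=\frac12\|(W\,\cdot)_+\|^2$ is convex with a $1$-Lipschitz gradient. Hence $\phi$ is the Moreau envelope of a closed convex $f$, and $\cP=\prox_f$~\cite{bauschke}. The minimum of $f$ is $0$, attained exactly on the ray $\{s\ge0,z=0\}$.

As $\lambda\to\infty$, $\cR_\lambda(v)$ tends to the projection $((v_s)_+,0)$ onto this ray, and $\Psi_\lambda(v)$ decreases to $(v_s)_+^2$. Dominated convergence shows that $\MSE(\cR_\lambda;0)$ and $\EE\Psi_\lambda(v)$ tend to $1/2$. The proof of $D_\lambda\le\EE\Psi_\lambda(v)$ in Lemma 2 did not use evenness, and $D_\lambda$ is nonincreasing. So $\lim D_\lambda\le1/2$.

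In the network,
\[
s^{t+1}=s^t+\frac1{4\sqrt d}\sum_i\big(z_i^t-s^t/\sqrt d\big)_+\ge s^t.
\]
At $x=0$, each $z_i^0-s^0/\sqrt d$ is centered Gaussian with variance $n/d$. Thus $\EE s^T\ge\EE s^1=\sqrt{n/(32\pi)}$ for $T\ge1$, and $\MSE(h_T;0)\ge(\EE s^T)^2\ge n/(32\pi)$. For $T=0$ the risk is $n$. \hfill$\square$

\end{document}
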